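# Lower Bounds for Biased Stochastic Gradient Descent under Deterministic Schedules, with Application to Direct Policy Gradient for the LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Weissmann, Staudigl and Iannelli showed that one-point zeroth-order policy gradient for the average-cost linear quadratic regulator (LQR) has expected optimality gap $O(s^{-1/6})$ after $s$ samples, at all iterations and on an event of prescribed probability. We determine how far tuning can improve this guarantee. We allow every deterministic schedule in which the smoothing radius tends to zero and the rollout length to infinity, with arbitrary step sizes and batch sizes. For every system, some such schedule attains $O(s^{-1/2})$. This rate is optimal if and only if the segment joining two explicit bias vectors misses the origin, which holds for almost every system whose gain has at least two entries. The lower bound follows from a general theorem on stochastic gradient descent with Lipschitz mean, one-sided bias and nondegenerate noise.

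We also treat guarantees at selected iterations. On an explicit instance, $s^{-1/2}$ remains optimal for schedules with small radii and short steps that keep the iterates in a given sublevel set with high probability. With unbounded step sizes, selected iterates attain $s^{-4/5+o(1)}$ on every system with prescribed probability. They attain $s^{-1+o(1)}$ if the last sample of a rollout may carry a fractional weight.

## 1 Introduction

A policy gradient method that works from measured costs is stochastic gradient descent (SGD) with an oracle of adjustable quality. Its bias and its noise can both be reduced, and both reductions are paid for in samples. A convergence theorem fixes one way of adjusting the parameters over time, which we call a schedule. It leaves open whether the resulting rate is a limit of the method or only of that schedule. We study this question for the direct method analyzed by Song et al. [1].

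### Direct policy gradient for the LQR

The direct method goes back to [2]. It perturbs the feedback gain at random with radius $v$, records the cost over $\ell$ time steps, and forms a gradient estimate from $n$ such rollouts. For discounted or noise-free variants of the problem, $\tilde O(\varepsilon^{-2})$ one-point cost evaluations give accuracy $\varepsilon$ at a prescribed iteration [3, 4]. For the average cost with truncated rollouts, [1] obtains the rate $s^{-1/6}$ at all iterations, where $s$ counts time steps.

Other estimators are faster. In their respective settings, actor-critic [5], REINFORCE-type [6] and two-point [3, 7] methods have complexity $\tilde O(1/\varepsilon)$, as does certainty equivalence [8]. The lower bounds of [9] separate model-free from model-based methods by factors of the dimension and the horizon. We know of no lower bound on the exponent of the one-point method that covers general schedules.

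### Stochastic gradient descent with an adjustable bias

Rates in terms of the sampling budget are classical when the parameters are powers of the iteration index [10]. Combining a constant step with geometrically growing effort is also known to be efficient [11], and our $s^{-1/2}$ upper bound uses this idea.

Minimax lower bounds such as [12] let an adversary choose the bias. They do not apply to one given estimator, whose bias may be removable by extrapolation [13, 14]. For unbiased SGD, [15] shows that guarantees at all iterations can be worse than guarantees at a known horizon, whatever the step sizes. In our setting this difference changes the exponent.

### Contributions

The main result, Theorem 3.4, is a lower bound for biased SGD that holds for every deterministic sequence of positive step sizes. It concerns a fixed oracle, so the schedule may be designed with full knowledge of the problem. For the LQR it yields Theorem 4.3, which identifies exactly the systems on which $s^{-1/2}$ is the best rate at all iterations among deterministic schedules with $v\to0$ and $\ell\to\infty$.

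Theorems 4.4 and 4.5 show what happens when only selected iterates matter. On an explicit instance, short steps still cannot beat $s^{-1/2}$ with small radii and confined iterates. Long steps beat it on every system.

The long-step construction draws on Richardson extrapolation [13, 14], projective integration [16], and the gains proportional to $1/(T-t)$ used in prescribed-time control [17]. The facts in Section 4.1 come from [1, 2]. We prove Theorem 3.4 where it is stated and everything else in the appendices.

### Notations

Vectors carry the Euclidean norm, gains the Frobenius norm, and linear or multilinear maps the operator norm. The smallest eigenvalue is $\lambda_1(\cdot)$, and $x_+=\max\{x,0\}$. For integers $t<t'$, the interval $[t,t')$ is $\{t,\dots,t'-1\}$.

## 2 Preliminaries

Let $\mathcal X$ be a finite-dimensional Euclidean space, with the minimizer of the objective placed at the origin. We consider
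$$X_{i+1}=X_i-\eta_i\hat g_i \tag{2.1}$$
with deterministic step sizes $\eta_i>0$. For a filtration $\{\mathcal F_i\}$, the iterate $X_i$ is $\mathcal F_i$-measurable and $\hat g_i$ is $\mathcal F_{i+1}$-measurable. All events belong to $\mathcal F_\infty$.

Each query has a deterministic cost, and $s_i$ is the total cost of queries $0,\dots,i-1$. Thus $X_i$ is the current iterate while the budget spent grows from $s_i$ to $s_{i+1}$. By a guarantee *at all iterations* we mean one that is valid at every budget, that is, a bound on each $X_i$ in terms of $s_{i+1}$. When $s_{i+1}=O(s_i)$, as in [1], the choice between the two indices is immaterial.

## 3 Limits of SGD with Biased Gradients

### 3.1 An Oracle with Adjustable Bias

Fix a compact neighborhood $\mathcal D$ of the origin and constants $\Gamma\ge1$ and $\gamma>0$. Put $\alpha:=1/(\gamma+2)$. Query $i$ has a deterministic bias level $h_i>0$ and noise level $\sigma_i>0$.

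**Assumption 3.1 (Noise and Cost).** There are deterministic maps $G_i:\mathcal D\to\mathcal X$ such that, on $\{X_i\in\mathcal D\}$, the noise $\xi_i:=\hat g_i-G_i(X_i)$ satisfies
$$\mathbb E[\xi_i\mid\mathcal F_i]=0,\qquad \mathbb E[\xi_i\xi_i^\top\mid\mathcal F_i]\succeq\Gamma^{-2}\sigma_i^2I,\qquad \mathbb E[\|\xi_i\|^4\mid\mathcal F_i]\le\Gamma^4\sigma_i^4. \tag{3.1}$$
Moreover, $s_{i+1}-s_i\ge\max\{1,h_i^{-\gamma}\sigma_i^{-2}\}$.

**Assumption 3.2 (One-sided Bias).** Each $G_i$ is $\Gamma$-Lipschitz, and there is a fixed unit vector $u$ with $\langle u,G_i(0)\rangle\ge h_i/\Gamma$.

On $\{X_i\notin\mathcal D\}$ we define $\xi_i$ to be an independent $\mathcal N(0,\sigma_i^2I)$ vector, used only in the analysis. After enlarging the filtration, and enlarging $\Gamma$ depending on the dimension, (3.1) holds everywhere.

For an interval $[t,t')$ and deterministic weights $w_i>0$, write
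$$T=\sum w_i,\qquad \mathcal B=\sum w_ih_i,\qquad S=\Big(\sum w_i^2\sigma_i^2\Big)^{1/2},$$
with sums over the interval. Let $\Xi$ be the largest value of $\|\sum w_i\xi_i\|$ over its subintervals.

**Lemma 3.3.** Under Assumption 3.1,
$$T\le(\mathcal B+S)\,s_{t'}^{\alpha},\qquad \mathbb E[\Xi\mid\mathcal F_t]\le4\Gamma S. \tag{3.2}$$
There are also $c_1,\delta_1\in(0,1)$, depending only on $\Gamma$, such that for all $\mathcal F_i$-measurable vectors $u_i$ with $\frac12\le\|u_i\|\le2$,
$$\mathbb P\Big(\sum w_i\langle u_i,\xi_i\rangle\ge c_1S\ \Big|\ \mathcal F_t\Big)\ge\delta_1. \tag{3.3}$$

### 3.2 Guarantees at All Iterations

**Theorem 3.4.** Let Assumptions 3.1 and 3.2 hold for all large $i$. There is $c_\star>0$, depending only on $\Gamma$ and the dimension, with the following property. Let $F$ be any event of positive probability on which $X_i\in\mathcal D$ from some fixed index on. Then, for every deterministic sequence of positive step sizes,
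$$\limsup_{i\to\infty}\ s_{i+1}^{\alpha}\,\mathbb E\big[\|X_i\|\mid F\big]\ge c_\star. \tag{3.4}$$
Moreover, $\limsup_i s_{i+1}^{\alpha}\|X_i\|\ge c_\star$ almost surely.

*Proof.* Set
$$\tau=\frac{c_1\delta_1}{64\Gamma^2},\qquad M_1=\frac{8\Gamma^2}{c_1\delta_1},\qquad M_2=\frac{8}{c_1\delta_1},\qquad M_3=2+8\Gamma M_2,\qquad q=\frac1{2M_3}.$$
Define $c_\star$ by $c_\star M_1(1+1/\tau)=q$. The sequence $\epsilon_i:=c_\star s_{i+1}^{-\alpha}$ decreases to zero. Suppose that (3.4) fails, so that $\mathbb E[\|X_i\|\mid F]\le\epsilon_i$ for all large $i$.

*Step 0 (making $F$ likely).* Let $F'=\{\mathbb P(F\mid\mathcal F_{t_0})\ge1-\delta_1/2\}$. By Lévy's zero-one law, $\mathbb P(F')\ge\mathbb P(F)/2$ for large $t_0$. Fix such a $t_0$, beyond which all our hypotheses hold. Write $\mathbb P'$ and $\mathbb E'$ for conditioning on $F'$. Then
$$\mathbb P'(F)\ge1-\delta_1/2,\qquad \mathbb E'[\|X_i\|\mathbf 1_F]\le2\epsilon_i\quad(i\ge t_0).$$

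From now on, intervals start at or after $t_0$ and the weights are $w_i=\eta_i$. The event in (3.3) meets $F$ with $\mathbb P'$-probability at least $\delta_1/2$. Hence, for a number $b\ge0$ and a random variable $Y\ge0$,
$$b+\sum\eta_i\langle u_i,\xi_i\rangle\le Y\ \text{ on }F\quad\Longrightarrow\quad b+c_1S\le\frac2{\delta_1}\mathbb E'[Y\mathbf 1_F]. \tag{3.5}$$

*Step 1 (the error must shrink rapidly).* Summing (2.1) over $[t,t')$ and using Assumption 3.2 gives, on $F$,
$$\frac{\mathcal B}{\Gamma}+\sum\eta_i\langle u,\xi_i\rangle\le\|X_t\|+\|X_{t'}\|+\Gamma\sum\eta_i\|X_i\|.$$
By (3.5), $\mathcal B+S\le M_1(1+T)\epsilon_t$. By (3.2), $\epsilon_{t'-1}\le c_\star(\mathcal B+S)/T$. Therefore
$$T\ge\tau\quad\Longrightarrow\quad\epsilon_{t'-1}\le q\,\epsilon_t. \tag{3.6}$$
For $t'=t+1$ this conclusion is impossible. So $\eta_i<\tau$ for all $i\ge t_0$.

*Step 2 (noise cannot be forgotten rapidly).* Extend $G_i$ to a $\Gamma$-Lipschitz map on $\mathcal X$ by Kirszbraun's theorem. Since $\Gamma\eta_i<1$, the map $\mathrm{id}-\eta_iG_i$ is a bijection. For any horizon $\nu>t_0$ there is therefore a deterministic sequence with
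$$\bar X_{i+1}=\bar X_i-\eta_iG_i(\bar X_i)\quad(t_0\le i<\nu),\qquad \bar X_\nu=0.$$
Put $Z_i=X_i-\bar X_i$ and $a_i=\mathbb E'[\|Z_i\|\mathbf 1_F]$, so that $a_\nu\le2\epsilon_\nu$. On $F$,
$$\|Z_{i+1}-Z_i+\eta_i\xi_i\|\le\Gamma\eta_i\|Z_i\|.$$

Take an interval with $t'\le\nu$ and $T\le2\tau$. Summing backward from $t'$ and using $2\Gamma\tau\le\frac12$, we obtain on $F$
$$\max_{t\le i\le t'}\|Z_i\|\le2(\|Z_{t'}\|+\Xi),\qquad \Big\|\sum\eta_i\xi_i-Z_t\Big\|\le2\|Z_{t'}\|+4\Gamma\tau\,\Xi. \tag{3.7}$$
Choose an $\mathcal F_t$-measurable $u'\in\{u,-u\}$ with $\langle u',Z_t\rangle\le0$. The second bound in (3.7) then also bounds $\sum\eta_i\langle u',\xi_i\rangle$. By (3.5) and (3.2),
$$c_1S\le\frac2{\delta_1}\big(2a_{t'}+16\Gamma^2\tau S\big)=\frac4{\delta_1}a_{t'}+\frac{c_1}2S.$$
Together with the first bound in (3.7), this gives
$$S\le M_2a_{t'},\qquad a_t\le2a_{t'}+8\Gamma S\le M_3a_{t'}. \tag{3.8}$$

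*Step 3 (contradiction).* Suppose first that $\sum_i\eta_i<\infty$, and choose $t\ge t_0$ with $\sum_{i\ge t}\eta_i\le2\tau$. Applying (3.8) to $[t,\nu)$ gives $\eta_t\sigma_t\le2M_2\epsilon_\nu$ for every $\nu>t$. This is impossible because $\epsilon_\nu\to0$.

Otherwise, split the indices into consecutive intervals $[t_j,t_{j+1})$ with $\tau\le T<2\tau$. By (3.6), $\epsilon_{t_j}\le q^j\epsilon_{t_0}$. Taking $\nu=t_j$ and iterating (3.8),
$$\eta_{t_0}\sigma_{t_0}\le M_2a_{t_1}\le M_2M_3^{j-1}a_{t_j}\le2M_2M_3^{j-1}q^j\epsilon_{t_0}.$$
The right side tends to zero, which is again impossible. This proves (3.4).

If the almost sure claim failed, then for some $c<c_\star$ and some $j$ the event $F=\{s_{i+1}^\alpha\|X_i\|\le c\text{ for all }i\ge j\}$ would have positive probability. Since $\mathcal D$ is a neighborhood of the origin, this event would contradict (3.4). ∎

Two features of the theorem matter for the application.

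1. The step sizes need not be small, monotone or square summable, and $h_i$ and $\sigma_i$ may oscillate arbitrarily.
2. The constant does not depend on $\mathbb P(F)$. Accepting a larger failure probability cannot improve the rate.

### 3.3 Guarantees at Selected Iterations

A schedule might sacrifice most iterates to make one of them accurate. The next theorem gives conditions under which short steps cannot do this.

**Theorem 3.5 (Short Steps).** Let Assumption 3.1 hold with $G_i=g+b_i$. Suppose that, for some $\lambda>0$, some unit vector $u$, and all $X\in\mathcal D$,
$$\|g(X)-\lambda X\|\le\Gamma\|X\|^2,\qquad\langle u,b_i(X)\rangle\ge h_i/\Gamma,\qquad\|b_i(X)\|\le\Gamma h_i.$$
For each $\theta\in(0,1)$ there are $\rho,c,\delta_0>0$, depending only on $\Gamma,\lambda,\theta,\mathcal D$, with the following property. If $X_0=-tu$ with $0<t\le\rho$, and $\eta_i\le\theta/\lambda$ for all $i$, then for every $\nu\ge1$,
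$$\mathbb P\Big(\max_{i\le\nu}\|X_i\|>\rho\ \text{ or }\ \|X_\nu\|\ge c\min\{t,s_\nu^{-\alpha}\}\Big)\ge\delta_0.$$

Long steps behave differently, because they give earlier queries negative weights. For a scalar quadratic with curvature $\lambda$, take steps $a/k$ with $k$ counting down to $1$. The error of query $k$ then enters the output with weight $(-1)^k\binom{a\lambda}{k}/\lambda$. These are the weights of a finite difference of order $a\lambda$. The next result extends this cancellation to nonlinear maps, with explicit control as the order grows.

Let $G(X,h)=HX+\Phi(X,h)$, where $H$ is symmetric and $mI\preceq H\preceq LI$ with $m>0$. Let $\Phi=\sum_{i,j\ge0}\Phi_{ij}[X,\dots,X]h^j$ be a convergent power series with $i$-linear coefficients and $\Phi_{00}=\Phi_{10}=0$. Put $\bar\Phi(\rho,r)=\sum\|\Phi_{ij}\|\rho^ir^j$. For every small $\rho>0$, taking $r>0$ small enough ensures
$$\partial_\rho\bar\Phi(\rho,r)\le m/4,\qquad\bar\Phi(\rho,r)\le m\rho/2. \tag{3.9}$$

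**Proposition 3.6 (Long Steps).** Assume (3.9). There are $p_0$ and $M$, depending only on $m,L,\rho,r$, such that the following holds for integers $p\ge p_0$. Let $\|Y_{2^p}\|\le\rho/4$ and
$$Y_{k-1}=Y_k-\frac{12p}{mk}\big(G(Y_k,k4^{-p})+\zeta_k\big),\qquad k=2^p,\dots,1,$$
where $\|\zeta_k\|\le2^{-p^2}$ whenever $\|Y_k\|\le\rho$. Then $\|Y_k\|\le\rho$ for all $k$, and $\|Y_0\|\le2^{-p^2+Mp}\le\rho/4$.

## 4 Sample Exponents of Direct Policy Gradient for the LQR

### 4.1 Problem Setup

As in [1], let $x_{t+1}=Ax_t+Bu_t+w_t$ with independent $x_0\sim\mathcal N(0,\Sigma_0)$ and $w_t\sim\mathcal N(0,\Sigma_w)$. A *system* is a tuple $(A,B,Q,R,\Sigma_0,\Sigma_w)$ with $(A,B)$ stabilizable and the other four matrices positive definite. A gain $K\in\mathbb R^{n_u\times n_x}$ has $d=n_xn_u$ entries.

Write $A_K=A+BK$ and $Q_K=Q+K^\top RK$. On the open set $\mathcal S$ of stabilizing gains, define
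$$P_K=Q_K+A_K^\top P_KA_K,\qquad\Sigma_K=\Sigma_w+A_K\Sigma_KA_K^\top,\qquad C(K)=\operatorname{Tr}(Q_K\Sigma_K).$$
These are rational functions of $K$. Outside $\mathcal S$, set $C=+\infty$. Let $K^*$ be the optimal gain, and put $C^*=C(K^*)$, $X=K-K^*$ and $R_*=R+B^\top P_{K^*}B$.

We use three standard facts; see [2] and [1, Section 4.1].

- The sublevel sets $\mathcal S(J)=\{C\le J\}$ are compact.
- There is $\mu>0$ with $C-C^*\le\mu\|\nabla C\|^2$ on $\mathcal S$.
- On $\mathcal S$ we have $P_K-P_{K^*}=\sum_{t\ge0}(A_K^t)^\top X^\top R_*XA_K^t$.

The last fact gives
$$C(K)-C^*=\operatorname{Tr}(X^\top R_*X\,\Sigma_K)\ge\tfrac m2\|X\|^2,\qquad m:=2\lambda_1(R)\lambda_1(\Sigma_w). \tag{4.1}$$
In particular, $\nabla^2C(K^*)\succeq mI$.

### 4.2 The Direct Gradient Oracle

Draw $U_1,\dots,U_n$ independently and uniformly from the sphere of radius $v$. For each $k$, run an independent rollout with gain $K+U_k$, and set
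$$\hat g=\frac{d}{nv^2}\sum_{k=1}^n\hat C_kU_k,\qquad\hat C_k=\frac1\ell\sum_{t\ge0}\min\{1,(\ell-t)_+\}\;x_t^{(k)\top}Q_{K+U_k}x_t^{(k)}. \tag{4.2}$$
For integer $\ell$, the iteration $K_{i+1}=K_i-\eta_i\hat g_i$ is exactly Algorithm 2 of [1]. For real $\ell\ge1$, the last sample gets a fractional weight. Our lower bounds allow real lengths, while the upper bounds use them only in Theorem 4.5(b).

A *schedule* is a deterministic sequence $(\eta_i,v_i,\ell_i,n_i)$. It has *vanishing bias* if $v_i\to0$ and $\ell_i\to\infty$, as the schedule of [1] does. The numbers of samples and of rollouts are
$$s_i=\sum_{j<i}n_j\lceil\ell_j\rceil,\qquad N_i=\sum_{j<i}n_j.$$
With $h=v^2+1/\ell$ and $\sigma^2=1/(nv^2)$, we have $n\ell\ge h^{-2}\sigma^{-2}$ and $n\ge h^{-1}\sigma^{-2}$. So samples correspond to $\gamma=2$ and rollouts to $\gamma=1$.

Define the transient cost at time $t$ and its sums by
$$\chi_t(K)=\operatorname{Tr}\big(Q_KA_K^t(\Sigma_0-\Sigma_K)(A_K^t)^\top\big),\qquad D_\ell=\sum_{t\ge0}\min\{1,(\ell-t)_+\}\chi_t,$$
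$$D(K)=\sum_{t\ge0}\chi_t(K)=\operatorname{Tr}\big(P_K(\Sigma_0-\Sigma_K)\big).$$
The *smoothing* and *truncation bias vectors* are
$$b_{\rm sm}=\frac{\nabla(\operatorname{Tr}\nabla^2C)(K^*)}{2(d+2)},\qquad b_{\rm tr}=\nabla D(K^*).$$

**Lemma 4.1.** Fix $J_0>C^*$. There are $\bar v>0$ and $\beta\in(0,1)$ such that the following hold uniformly over $K\in\mathcal S(J_0)$, $v\le\bar v$, $\ell\ge1$ and $n\ge1$.

(a) With $W$ uniform on the unit ball, $\mathbb E\hat g=\mathbb E_W[(\nabla C+\ell^{-1}\nabla D_\ell)(K+vW)]$. This is bounded and Lipschitz in $K$, and $(\nabla D_\ell-\nabla D)(K+vW)=O(\beta^\ell)$.

(b) The bias satisfies
$$\mathbb E\hat g-\nabla C(K)=v^2b_{\rm sm}+\ell^{-1}\nabla D_\ell(K^*)+O\big(h(\|X\|+v^2)\big).$$
Consequently it equals $v^2b_{\rm sm}+\ell^{-1}b_{\rm tr}+O(h\|X\|+h^2)$.

(c) The noise $\hat g-\mathbb E\hat g$ satisfies (3.1) for some $\Gamma$.

Call a system *cancelling* if $tb_{\rm sm}+(1-t)b_{\rm tr}=0$ for some $t\in[0,1]$, and *non-cancelling* otherwise. Our explicit example is
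$$A=\begin{bmatrix}0&\frac12\\0&-1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}4&-2\\-2&2\end{bmatrix},\quad R=1,\quad\Sigma_0=I,\quad\Sigma_w=\begin{bmatrix}\frac34&0\\0&1\end{bmatrix}. \tag{4.3}$$

**Lemma 4.2.** (a) For (4.3), $K^*=(0,1)$, $\nabla^2C(K^*)=10I$, $b_{\rm sm}=(\frac54,0)$, and $\nabla D_\ell(K^*)=b_{\rm tr}=(0,2)$ for all $\ell\ge1$.

(b) If $d\ge2$, Lebesgue-almost every system is non-cancelling. If $d=1$, every system is cancelling.

### 4.3 The Best Attainable Rates

**Theorem 4.3 (All Iterations).** Fix a system, $K_0\in\mathcal S$, $J_0>C(K_0)$ and $\delta\in(0,1)$.

1. There are a vanishing-bias schedule with integer lengths and an event $F$ with $\mathbb P(F)\ge1-\delta$, on which all iterates lie in $\mathcal S(J_0)$, such that
$$\mathbb E[(C(K_i)-C^*)\mathbf 1_F]=O(s_{i+1}^{-1/2}).$$
The same quantity is $O(N_{i+1}^{-2/3})$. The step size is constant, and both it and the radii may be taken arbitrarily small.

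2. If the system is non-cancelling, there is $c>0$, depending only on the system and $J_0$, with the following property. For every vanishing-bias schedule and every event $F$ of positive probability on which all iterates lie in $\mathcal S(J_0)$,
$$\limsup_{i\to\infty}\ s_{i+1}^{1/2}\,\mathbb E[C(K_i)-C^*\mid F]\ge c.$$
Moreover, $\limsup_is_{i+1}^{1/2}(C(K_i)-C^*)\ge c$ almost surely. Both statements also hold with $N_{i+1}^{2/3}$ in place of $s_{i+1}^{1/2}$.

3. If the system is cancelling, there are a schedule and an event as in item 1 for which the rate in samples is $O(s_{i+1}^{-4/7})$.

Thus $1/2$ is the optimal exponent exactly on the non-cancelling systems. The next theorem allows the schedule to be designed for a single horizon $\nu$.

**Theorem 4.4 (One Iteration, Short Steps).** Consider system (4.3), and let $\theta\in(0,1)$. There are $K_0\in\mathcal S$, $J_0>C(K_0)$ and $\bar v,c,\delta_0>0$ such that, for every $\nu\ge1$ and every schedule with $\eta_i\le\theta/10$ and $v_i\le\bar v$,
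$$\mathbb P\big(K_i\notin\mathcal S(J_0)\text{ for some }i\le\nu,\ \text{ or }\ C(K_\nu)-C^*\ge c\,s_\nu^{-1/2}\big)\ge\delta_0.$$
The same holds with $N_\nu^{-2/3}$ in place of $s_\nu^{-1/2}$.

To escape both lower bounds, we use long steps and look only at the ends of epochs. *Epoch $p$* has $2^p$ iterations, indexed by $k=2^p,\dots,1$, with
$$\eta=\frac{12p}{mk},\qquad v^2=k4^{-p},\qquad n=4^{p^2+2p},$$
and one of two choices of rollout length:
$$\text{(a)}\quad\ell=\lceil2^{p^2/2}\,4^p/k\rceil,\qquad\qquad\text{(b)}\quad\ell=4^p/k.$$
These parameters do not depend on $(A,B)$.

**Theorem 4.5 (Selected Iterations, Long Steps).** Fix any system, $K_0\in\mathcal S$, $J_0>C(K_0)$ and $\delta\in(0,1)$. Run a suitable finite warm-up, followed by epochs $p_1,p_1+1,\dots$ with $p_1$ large enough. Let $\hat K(s)$ be the gain at the end of the last epoch completed within $s$ samples.

There is a constant $M$ such that, with probability at least $1-\delta$, all iterates lie in $\mathcal S(J_0)$ and, for all large $s$,
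$$C(\hat K(s))-C^*\le e^{M\sqrt{\log s}}\times\begin{cases}s^{-4/5}&\text{in case (a)},\\ s^{-1}&\text{in case (b)}.\end{cases}$$
For a budget of $N$ rollouts, the bound is $N^{-1}e^{M\sqrt{\log N}}$ in both cases.

### 4.4 Comparison of the Guarantees

| Guarantee | Schedule | Samples | Rollouts |
|---|---|---|---|
| All iterations | That of [1] | $s^{-1/6}$ | $N^{-1/4}$ |
| All iterations, non-cancelling system | Best with vanishing bias | $s^{-1/2}$, sharp | $N^{-2/3}$, sharp |
| One iteration, setting of Theorem 4.4 | Best with short steps | $s^{-1/2}$, sharp | $N^{-2/3}$, sharp |
| Ends of epochs | Long steps, integer lengths | $s^{-4/5+o(1)}$ | $N^{-1+o(1)}$ |
| Ends of epochs | Long steps, real lengths | $s^{-1+o(1)}$ | $N^{-1+o(1)}$ |

The improvement from $1/6$ to $1/2$ rests on two sharper estimates. The bias is $O(v^2+1/\ell)$, where [1] uses $O(v+1/(v\ell))$, and it enters the optimality gap squared.

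The fourth row uses the unmodified algorithm. So the bound in the second row cannot be explained by a lack of information in the rollouts. It comes from requiring every iterate to be accurate.

## 5 Conclusion

For almost every LQR system with $n_xn_u\ge2$, the all-iterations guarantee of [1] for the direct method can be improved to $s^{-1/2}$, and no deterministic vanishing-bias schedule improves it further. Long steps give faster rates at selected iterations.

The lower bounds do not cover schedules that adapt to the data. Theorem 4.5 is asymptotic: its proof allows the noise to be amplified exponentially in $p$ times the condition number, so we do not propose it as a practical tuning. We also leave open the best exponent at selected iterations with integer rollout lengths, for which we have proved only the value $4/5$ attainable.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.3

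Write $w_i=(w_ih_i)^{\gamma\alpha}(w_i^2\sigma_i^2)^\alpha(h_i^{-\gamma}\sigma_i^{-2})^\alpha$, and note that $\gamma\alpha+2\alpha=1$. Hölder's inequality gives $T\le\mathcal B^{\gamma\alpha}S^{2\alpha}s_{t'}^\alpha$, which implies the first bound in (3.2). The second follows from Doob's $L^2$ inequality.

Let $Y=\sum w_i\langle u_i,\xi_i\rangle$, and take all expectations given $\mathcal F_t$. Then $\mathbb EY=0$ and $S^2/(4\Gamma^2)\le\mathbb EY^2\le4\Gamma^2S^2$. The inequalities of Burkholder and Minkowski give $\mathbb EY^4=O(\Gamma^4S^4)$. Hence
$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\tfrac12(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge2c_1S$$
for some $c_1\in(0,1)$ depending only on $\Gamma$. The Paley–Zygmund inequality for $Y_+$ gives $\mathbb P(Y\ge c_1S)\ge c_1^2/(4\Gamma^2)=:\delta_1$. ∎

### A.2 Proof of Theorem 3.5

Let $\kappa=(1-\theta)/4$, $M=\Gamma/(2\kappa\lambda)$ and $V(X)=\langle u,X\rangle+M\|X\|^2$. Take $\rho$ so small that the ball of radius $\rho$ lies in $\mathcal D$, $\Gamma\rho\le\kappa\lambda$ and $12M\Gamma^2\rho\le1$.

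Set $\delta_0=\delta_1/4$ and $\Omega=\{\max_{i\le\nu}\|X_i\|\le\rho\}$. We may assume $\mathbb P(\Omega)\ge1-\delta_0$, since otherwise the claim holds.

*Step 1 (a linear recursion).* Suppose $\|X_i\|\le\rho$. Put $x=\eta_i\lambda\le\theta$ and $y_i=X_i-\eta_ig(X_i)$. Then $\|y_i\|\le(1-x+\kappa x)\|X_i\|$, and $(1-x+\kappa x)^2\le1-x-2\kappa x$. By the choice of $M$,
$$V(y_i)\le(1-x)V(X_i).$$

Let $u_i=u+2My_i$, with $u_i=u$ when $\|X_i\|>\rho$. Then $\frac12\le\|u_i\|\le2$. On $\Omega$,
$$V(X_{i+1})=V(y_i)-\eta_i\langle u_i,b_i+\xi_i\rangle+M\|X_{i+1}-y_i\|^2.$$
Since $\|X_{i+1}-y_i\|\le2\rho$, considering which of $\|b_i\|$ and $\|\xi_i\|$ is larger gives
$$\|X_{i+1}-y_i\|^2\le4\rho\eta_i\|b_i\|+4\eta_i^2\|\xi_i\|^2.$$
The terms involving $b_i$ therefore total at most $-\eta_ih_i(1/\Gamma-6M\Gamma\rho)\le-\eta_ih_i/(2\Gamma)$.

Let $\pi_i=\prod_{j=i}^{\nu-1}(1-\eta_j\lambda)$, and use the weights $w_i=\eta_i\pi_{i+1}$ on $[0,\nu)$. Iterating the recursion gives, on $\Omega$,
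$$V(X_\nu)\le\pi_0V(X_0)-\frac{\mathcal B}{2\Gamma}-\sum w_i\langle u_i,\xi_i\rangle+4M\mathcal Q,\qquad\mathcal Q:=\sum\pi_{i+1}\eta_i^2\|\xi_i\|^2. \tag{A.1}$$

*Step 2 (the quadratic term).* For $j\ge0$, let $\mathcal I_j=\{i<\nu:2^{-j-1}<\pi_{i+1}\le2^{-j}\}$. This is an interval with $\lambda\sum_{\mathcal I_j}\eta_i\le1+\log2<2$.

On $\Omega$ we have $\|g(X_i)\|\le2\lambda\rho$ and $\langle u,b_i\rangle\ge0$. Summing (2.1) therefore gives $\sum_{\mathcal I_j}\eta_i\langle u,\xi_i\rangle\le6\rho$. The event in (3.3) meets $\Omega$, so $\sum_{\mathcal I_j}\eta_i^2\sigma_i^2\le(6\rho/c_1)^2$. By the definition of $S$, the same sum is at most $4^{j+1}S^2$. Hence
$$\mathbb E\mathcal Q\le\Gamma^2\sum_{j\ge0}\min\{(6\rho/c_1)^22^{-j},\,4S^22^j\}\le48\Gamma^2\rho S/c_1.$$
For $\rho$ small enough, Markov's inequality gives $\mathbb P(4M\mathcal Q>c_1S/2)\le\delta_0$.

*Step 3 (conclusion).* We have $V(X_0)\le-t/2$. By (3.3) and (A.1), with probability at least $\delta_1-2\delta_0\ge\delta_0$,
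$$\|X_\nu\|\ge-V(X_\nu)\ge\frac{\pi_0t}2+\frac{\mathcal B}{2\Gamma}+\frac{c_1S}2.$$
Finally, $T=(1-\pi_0)/\lambda$, so (3.2) gives $\mathcal B+S\ge(1-\pi_0)s_\nu^{-\alpha}/\lambda$. The claim follows. ∎

### A.3 Proof of Proposition 3.6

Put $a=12p/m$ and $\omega=4^{-p}$. Take $p$ large enough that $\omega\le r/p$ and $2^{-p}\le r/4$.

*Step 1 (an almost invariant curve ending at the origin).* For a series $\psi(h)=\sum\psi_jh^j$ with coefficients in $\mathcal X$, let $\|\psi\|_r=\sum\|\psi_j\|r^j$. Let $[\psi]_p$ be its truncation at degree $p$. The polynomials of degree at most $p$ with $\psi(0)=0$ and $\|\psi\|_r\le\rho$ form a compact convex set $\mathcal P$. Define
$$(\mathcal T\psi)(h)=\frac h\omega\big(\psi(h)-\psi(h-\omega)\big).$$
This operator does not raise the degree, and $(\mathcal T\psi)(0)=0$. For $j\le p$,
$$\|\mathcal Th^j\|_r=\frac r\omega\big((r+\omega)^j-r^j\big)\le3p\,r^j.$$

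For $\psi\in\mathcal P$, the series $\Phi(\psi(h),h)$ has no constant term, and its norm is at most $m\rho/2$ by (3.9). Thus the continuous map
$$\psi\mapsto H^{-1}\big(a^{-1}\mathcal T\psi-[\Phi(\psi(\cdot),\cdot)]_p\big)$$
takes values of norm at most $\rho/4+\rho/2$, and so maps $\mathcal P$ into itself. By Brouwer's theorem it has a fixed point $\phi$.

The difference $G(\phi(h),h)-a^{-1}\mathcal T\phi(h)$ is the part of $\Phi(\phi(h),h)$ of degree above $p$. Its norm is at most $m\rho(h/r)^{p+1}$ for $0\le h\le r$. Put $\phi_{(k)}=\phi(k\omega)$. Since $\mathcal T\phi(k\omega)=k(\phi_{(k)}-\phi_{(k-1)})$, for $1\le k\le2^p$ we get
$$\phi_{(k-1)}=\phi_{(k)}-\frac ak\big(G(\phi_{(k)},k\omega)+\zeta_k'\big),\qquad\|\zeta_k'\|\le m\rho(2^{-p}/r)^{p+1}.$$
Moreover, $\phi_{(0)}=0$ and $\|\phi_{(k)}\|\le\rho k\omega/r\le\rho/4$.

*Step 2 (tracking the curve).* Let $E_k=\|Y_k-\phi_{(k)}\|$, so that $E_{2^p}\le\rho/2$. Put
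$$\epsilon=2^{-p^2}+m\rho(2^{-p}/r)^{p+1},\qquad k_0=\lceil2aL\rceil=O(p).$$
As long as $\|Y_k\|\le\rho$, (3.9) gives
$$E_{k-1}\le\Big(\Big\|I-\frac akH\Big\|+\frac{am}{4k}\Big)E_k+\frac ak\epsilon.$$

For $k>k_0$, the factor in parentheses is at most $1-9p/k\le(1-1/k)^{9p}$. Downward induction gives
$$E_k\le(k2^{-p})^{9p}\rho/2+2\epsilon/m\qquad(k_0\le k\le2^p).$$

For $k\le k_0$, we have $E_{k-1}+\epsilon/m\le(1+k_0/k)(E_k+\epsilon/m)$. The product of these factors is $\binom{2k_0}{k_0}\le4^{k_0}$. Therefore
$$E_k\le4^{k_0}\big((k_02^{-p})^{9p}\rho+3\epsilon/m\big)\le2^{-p^2+Mp}\qquad(0\le k\le k_0).$$

For large $p$ these two bounds are at most $3\rho/4$ and $\rho/4$, respectively. Hence $\|Y_k\|\le\rho$ at each stage of the induction. Finally, $\|Y_0\|=E_0$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

Choose $\bar v$ so that the closed $2\bar v$-neighborhood of $\mathcal S(J_0)$ lies in $\mathcal S$. On this compact set, $A_K^t$ decays geometrically and uniformly. By the product rule, so do $\chi_t$ and its derivatives of any fixed order. Thus the derivatives of $D_\ell$ are bounded uniformly in $\ell$, and $\nabla D_\ell-\nabla D=O(\beta^\ell)$.

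The state covariance at time $t$ is $\Sigma_K+A_K^t(\Sigma_0-\Sigma_K)(A_K^t)^\top$. Hence a rollout with gain $K$ has mean empirical cost $C(K)+D_\ell(K)/\ell$. The divergence theorem now gives the formula in (a). This mean and its derivative are bounded on a fixed neighborhood of $\mathcal S(J_0)$, which gives the Lipschitz bound.

Part (b) follows by Taylor expansion. The odd moments of $W$ vanish, and its covariance is $I/(d+2)$.

For (c), condition on $U_k$. Then $\hat C_k$ is a convex combination of nonnegative Gaussian quadratic forms with bounded means, so its fourth moment is bounded. Independence of the rollouts gives $\mathbb E\|\hat g-\mathbb E\hat g\|^4=O(n^{-2}v^{-4})$.

Also, $\mathbb E[\hat C_k\mid U_k]\ge c_0:=\lambda_1(Q)\min\{\operatorname{Tr}\Sigma_0,\operatorname{Tr}\Sigma_w\}$. For every unit vector $u$, it follows that
$$n\operatorname{Var}\langle u,\hat g\rangle\ge dc_0^2/v^2-\|\mathbb E\hat g\|^2.$$
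This is at least $dc_0^2/(2v^2)$ after reducing $\bar v$. ∎

### B.2 Proof of Lemma 4.2

Let $A_*=A_{K^*}$, and let $\dot\Sigma[X]$ be the derivative of $\Sigma_K$ at $K^*$ in direction $X$. It solves
$$\dot\Sigma=A_*\dot\Sigma A_*^\top+BX\Sigma_{K^*}A_*^\top+A_*\Sigma_{K^*}X^\top B^\top.$$
By (4.1), the cubic Taylor term of $C$ is $C_3(X)=\operatorname{Tr}(X^\top R_*X\,\dot\Sigma[X])$. The derivative of $P_K$ vanishes at $K^*$. Consequently,
$$\langle b_{\rm sm},X\rangle=\frac{\operatorname{Tr}\nabla^2C_3(X)}{2(d+2)},\qquad\langle b_{\rm tr},X\rangle=-\operatorname{Tr}(P_{K^*}\dot\Sigma[X]). \tag{B.1}$$

(a) For $K=(0,1)$, direct substitution gives
$$A_K=\begin{bmatrix}0&\frac12\\0&0\end{bmatrix},\qquad P_K=\begin{bmatrix}4&-2\\-2&4\end{bmatrix},\qquad\Sigma_K=I,\qquad RK+B^\top P_KA_K=0.$$
The last equation is the optimality condition, so $K=K^*$. Then $R_*=5$, and (4.1) gives the Hessian $10I$. For $X=(X_1,X_2)$,
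$$\dot\Sigma[X]=\frac{X_2}2\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad C_3(X)=5X_1X_2^2.$$
Now (B.1) gives the two bias vectors. Since $\Sigma_0=\Sigma_{K^*}$ and $A_*\dot\Sigma A_*^\top=0$, we have $\nabla\chi_t(K^*)=0$ for $t\ge1$. So $\nabla D_\ell(K^*)$ does not depend on $\ell\ge1$.

(b) The set of systems of given dimensions is open. It is also connected: the path $(tA,B)$, $t\in[0,1]$, consists of stabilizable pairs, and every pair $(0,B)$ is stabilizable. By gradient domination, $K^*$ is the only critical point of $C$, and it is nondegenerate. The implicit function theorem shows that it depends analytically on the system.

The Gram determinant of $b_{\rm sm}$ and $b_{\rm tr}$ is therefore analytic. It suffices to find, for each pair of dimensions with $d\ge2$, one system where the two vectors are linearly independent.

If $n_x\ge2$, pad $A$ and $B$ in (4.3) with zeros and the other matrices with identity blocks. The same calculation gives
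$$C_3(X)=5X_{11}X_{12}^2+X_{12}\sum_{j\ge2}X_{j1}X_{j2},\qquad\langle b_{\rm tr},X\rangle=2X_{12}.$$
Since $\operatorname{Tr}\nabla^2C_3=10X_{11}$, the two vectors are independent.

If $n_x=1$, then $\dot\Sigma[X]=\varsigma BX$ with $\varsigma=2A_*\Sigma_{K^*}/(1-A_*^2)$. Hence
$$b_{\rm sm}=\frac{\varsigma}{d+2}\big(\operatorname{Tr}(R_*)B^\top+2R_*B^\top\big),\qquad b_{\rm tr}=-\varsigma P_{K^*}B^\top.$$
The identity $RK^*=-B^\top P_{K^*}A_*$ shows that $A\ne0$ implies $\varsigma\ne0$. For $n_u\ge2$, the vectors are thus independent whenever $A\neq0$ and $B^\top$ and $RB^\top$ are independent. For $n_u=1$, they have opposite signs or both vanish. ∎

### B.3 Proof of Theorem 4.3

*Item 2.* The segment between the bias vectors misses the origin. So some unit vector $u$ has positive inner product with both. By Lemma 4.1 and $h_i\to0$, Assumptions 3.1 and 3.2 hold for large $i$ on $\mathcal D=\mathcal S(J_0)-K^*$, with $\Gamma$ independent of the schedule. Apply Theorem 3.4 with $\gamma=2$ and with $\gamma=1$. Then use (4.1) and Jensen's inequality.

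*Items 1 and 3.* Fix $z>0$ with $\mu z^2\le J_0-C^*$. Let $K\in\mathcal S(J_0)$, $\|\zeta\|\le z$ and $K^+=K-\eta(\nabla C(K)+\zeta)$. The Hessian is bounded near $\mathcal S(J_0)$. Hence, for every sufficiently small $\eta\le\mu$, uniformly in $K$ and $\zeta$,
$$C(K^+)\le C(K)-\tfrac\eta2\|\nabla C(K)\|^2+\tfrac\eta2\|\zeta\|^2.$$
Gradient domination gives
$$C(K^+)-C^*\le\Big(1-\frac\eta{2\mu}\Big)(C(K)-C^*)+\frac\eta2\|\zeta\|^2. \tag{B.2}$$
In particular, $K^+\in\mathcal S(J_0)$.

Use this constant step, and put $\varepsilon_i=\varepsilon_0(1-\eta/(8\mu))^{i/2}$. For item 1, choose
$$v_i^2=\varepsilon_i,\qquad\ell_i=\lceil1/\varepsilon_i\rceil.$$
For item 3, take $t\in[0,1]$ with $tb_{\rm sm}+(1-t)b_{\rm tr}=0$, and choose
$$v_i^2=t\sqrt{\varepsilon_i}+\varepsilon_i,\qquad\ell_i=\big\lceil\big((1-t)\sqrt{\varepsilon_i}+\varepsilon_i\big)^{-1}\big\rceil.$$
In both cases let $n_i=\lceil(v_i\varepsilon_i)^{-2}\rceil$.

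By Lemma 4.1, the bias is $O(\varepsilon_i+\sqrt{\varepsilon_i}\|X_i\|)$, and $\sigma_i\le\varepsilon_i$. Put $\zeta_i=\hat g_i-\nabla C(K_i)$. By (4.1), on $\{K_i\in\mathcal S(J_0)\}$,
$$\mathbb E[\|\zeta_i\|^2\mid\mathcal F_i]\le M\big(\varepsilon_i^2+\varepsilon_i(C(K_i)-C^*)\big),$$
where $M$ does not depend on $\varepsilon_0$ once $\varepsilon_0$ is small.

Let $F_i=\{\|\zeta_j\|\le z\text{ for all }j<i\}$ and $F=\bigcap_iF_i$. On $F_i$ we have $K_i\in\mathcal S(J_0)$. Markov's inequality gives $\mathbb P(F^c)=O(\sum_i\varepsilon_i)$, which is at most $\delta$ for small $\varepsilon_0$.

Put $a_i=\mathbb E[(C(K_i)-C^*)\mathbf 1_{F_i}]$. For small $\varepsilon_0$, (B.2) gives
$$a_{i+1}\le\Big(1-\frac\eta{4\mu}\Big)a_i+\frac{\eta M}2\varepsilon_i^2,$$
and hence $a_i=O(\varepsilon_i^2)$.

In item 1, $N_{i+1}=O(\varepsilon_i^{-3})$ and $s_{i+1}=O(\varepsilon_i^{-4})$. In item 3, $\ell_i/v_i^2=O(\varepsilon_i^{-3/2})$, so $s_{i+1}=O(\varepsilon_i^{-7/2})$. The stated rates follow. ∎

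### B.4 Proof of Theorem 4.4

Let $u=(1,1)/\sqrt2$. By Lemmas 4.1(b) and 4.2(a), for every $\ell\ge1$ the bias equals
$$\big(\tfrac54v^2,\ 2/\ell\big)+O\big(h(\|X\|+v^2)\big).$$
On a small ball $\mathcal D$ and for small $\bar v$, its norm is $O(h)$ and its inner product with $u$ is at least $h/2$.

Theorem 3.5 therefore applies with $g(X)=\nabla C(K^*+X)$, $\lambda=10$ and either $\gamma=2$ or $\gamma=1$. Let $\rho$ be the radius it provides, and set $J_0=C^*+m\rho^2/2$. By (4.1), $\|X\|>\rho$ implies $K\notin\mathcal S(J_0)$.

Choose $K_0=K^*-tu$ with $0<t\le\min\{\rho,1\}$ and $C(K_0)<J_0$. Both costs are at least $1$, so $\min\{t,s^{-\alpha}\}\ge ts^{-\alpha}$ for $s=s_\nu$ and for $s=N_\nu$. The claim follows from (4.1). ∎

### B.5 Proof of Theorem 4.5

For $\vartheta\in(0,1]$, define
$$G^\vartheta(X,h)=\mathbb E_W\big[(\nabla C+\vartheta h\nabla D)(K^*+X+\sqrt h\,W)\big].$$
The averages of $\nabla C$ and $\nabla D$ over a ball of radius $v$ are analytic in $(X,v)$ near the origin and even in $v$. They are therefore analytic in $(X,h)$ with $h=v^2$.

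Thus $G^\vartheta$ has the form required in Proposition 3.6, with $H=\nabla^2C(K^*)$. Adding the majorants of its two parts shows that one pair $(\rho,r)$ satisfies (3.9) for all $\vartheta$. Take $\rho$ small enough that the ball of radius $\rho$ about $K^*$ lies in $\mathcal S(J_0)$.

As warm-up, run the schedule of Theorem 4.3(1) with failure probability $\delta/4$. By (4.1) and Markov's inequality, there is a deterministic number of iterations after which, with probability at least $1-\delta/2$, no iterate has left $\mathcal S(J_0)$ and $\|K-K^*\|\le\rho/4$.

In epoch $p$, put $h=k4^{-p}$. Let $\vartheta=2^{-p^2/2}$ in case (a) and $\vartheta=1$ in case (b). In both cases,
$$\ell\ge2^p,\qquad|1/\ell-\vartheta h|\le(\vartheta h)^2\le2^{-p^2}4^{-p}.$$
By Lemma 4.1(a), for large $p$ the oracle mean differs from $G^\vartheta(X,h)$ by at most $\frac122^{-p^2}$ whenever $\|X\|\le\rho$.

Also, $\sigma^2\le4^{-p^2-p}$. At such a point, the noise exceeds $\frac122^{-p^2}$ with conditional probability $O(4^{-p})$. Summing over the $2^p$ iterations of each epoch and over $p\ge p_1$ gives $O(2^{-p_1})$, which is at most $\delta/2$ for large $p_1$.

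Outside these failure events, Proposition 3.6 applies to each epoch in turn. All iterates stay in $\mathcal S(J_0)$, and the gap at the end of epoch $p$ is at most $2^{-2p^2+O(p)}$.

Between the ends of epochs $p$ and $p+1$, the number of rollouts used is $2^{2p^2+O(p)}$. The number of samples is $2^{5p^2/2+O(p)}$ in case (a) and $2^{2p^2+O(p)}$ in case (b). Since $p$ is of the order of both $\sqrt{\log s}$ and $\sqrt{\log N}$, the bounds follow. ∎
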